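# Nonlinear transformers can learn multi-index features in context at the generative-leap rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A pretrained transformer can identify the relevant direction of a new task from its prompt. Nishikawa et al. (2025) proved this for a fixed single-index polynomial whose direction lies in an unknown $r$-dimensional subspace of $\mathbb R^d$, using $\tilde O(r^{3/2})$ or $\tilde O(r^3)$ in-context examples. We treat Gaussian multi-index models $y=\sigma(B^\top x)+\zeta$ with square-integrable links, where both $\sigma$ and $B$ change between prompts. Let $k$ bound the generative leap exponent, and let $\kappa=\max\{1,k/2\}$. We give a softmax transformer of depth $O(\log\log d)$ with one trainable matrix. After one projected gradient step on $O(r)$ prompts of length $O(d^\kappa)$, it reaches any prescribed accuracy from $O(r^\kappa)$ in-context examples. The exponent $\kappa$ matches the low-degree lower bound for a learner that is told the subspace. For multi-index polynomials, the result gives $O(r)$ in-context examples and $O(rd)$ pretraining examples.

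## 1 Introduction

In in-context learning (ICL), a model reads labeled examples of a new function and predicts the label of a query, with its weights frozen (Garg et al., 2022). When the function depends on a few unknown directions, an efficient learner has to find them within the forward pass.

**Inference-Time Feature Learning.** Nishikawa et al. (2025) established this ability for targets $\sigma(\langle\beta,x\rangle)$. Their link $\sigma$ is one fixed polynomial, and $\beta$ is uniform on the unit sphere of an $r$-dimensional subspace. Write $\mathrm{ie}$ and $\mathrm{ge}\le2$ for the information and generative exponents of $\sigma$. Their one-layer transformer is pretrained on $\tilde O(r^2d^{\mathrm{ie}+2})$ prompts, each of that same length, and then needs $\tilde O(r^{3\mathrm{ge}/2})$ examples. They leave non-polynomial links and multi-index targets open.

**Q1:** *Can a pretrained transformer extract several features from a prompt when the link is unknown, non-polynomial and task-dependent?*

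**Sample Complexity of Feature Learning.** Outside ICL, the cost of learning a Gaussian multi-index model is governed by its generative leap exponent $k$. In dimension $r$, a spectral algorithm succeeds with $O(r^{\max\{1,k/2\}})$ samples, and low-degree polynomials cannot improve the exponent (Damian et al., 2025). The ICL guarantee above exceeds this benchmark by a polynomial factor.

**Q2:** *Can the forward pass attain this benchmark for every $k$, after pretraining whose cost does not depend on the information exponent?*

### 1.1 Our Contributions

We answer both questions affirmatively.

**Theorem 1** (informal). *Suppose the tasks are multi-index models of generative leap at most $k$, with features in an unknown $r$-dimensional subspace. Algorithm 1 pretrains a softmax transformer of depth $O(\log\log d)$ on $O(r)$ prompts of length $O(d^\kappa)$. Its excess risk is then at most $\varepsilon$ on prompts of length $O(r^\kappa)$. The hidden constants depend on $\varepsilon$ and on the laws of the link and the noise, but not on $d$ or $r$.*

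- In the setting of Nishikawa et al., the context length falls to $O(r)$. The total number of pretraining examples falls from $\tilde O(r^4d^{2\mathrm{ie}+4})$ to $O(rd)$.
- The link is estimated in context. It may be discontinuous and may never have appeared in pretraining.
- The features may have any distribution inside the subspace. No task-diversity condition is needed.

The main observation is that $k$ softmax heads produce the first $k$ terms of Mehler's expansion. Attention can therefore evaluate a statistic of order-$k$ Hermite tensors using tokens of dimension only $O(d)$.

Our network is deeper than theirs, and we claim nothing new about their one-layer model. We train one matrix and fix all other weights by an explicit construction.

### 1.2 Related Work

**In-context Learning of Functions.** Oko et al. (2024) introduced the shared-subspace setting and obtained a context length of $r^{\Theta(\deg\sigma)}$. Oh et al. (2025) proved inference-time feature learning for Mamba, with a pretraining cost free of the information exponent. Kuwataka and Suzuki (2025) allowed varying links by updating weights at test time. Gu et al. (2026) found a context scale of $\Theta(d)$ for a fixed link with $\mathrm{ie}=1$. All of these concern single-index targets. For multi-index targets, Ma et al. (2025) study adaptation to smoothness and index dimension, and Shen et al. (2026) study an index space common to all tasks.

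**Learning Multi-index Models.** Our forward pass computes a version of the kernel Hermite U-statistic of Damian et al. (2025). That statistic, and its repeated use conditional on the directions found so far, are theirs. Related conditioning appears in Chen and Meka (2020) and Diakonikolas et al. (2025).

**Numerical Algorithms in Attention.** Emulating linear attention with two softmax heads, and using attention to transform the inputs, appear in von Oswald et al. (2023). Fu et al. (2023) and Giannou et al. (2024) implement Newton-type matrix iterations, and He et al. (2025) implement the power method.

## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the trace norm. $P_W$ is the orthogonal projector onto $W$, $z_W$ is the component of $z$ in $W$, and $\operatorname{avg}$ is an arithmetic mean. The symmetric Hermite tensors on $\mathbb R^D$ are defined by
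$$e^{\langle v,u\rangle-\|v\|^2/2}=\sum_{q\ge0}\langle H_q(u),v^{\otimes q}\rangle/\sqrt{q!}.$$
$F_q(u)$ is $H_q(u)$ reshaped as a $D\times D^{q-1}$ matrix.

### 2.1 Preliminaries on In-Context Learning

A task is a random function $f_*$. Its prompt consists of $N$ pairs $(x_i,y_i)$ with $y_i=f_*(x_i)+\zeta_i$, followed by a query $x$. Pretraining uses $T$ independent tasks, each with $N_{\rm pt}$ examples and a labeled query. We measure performance on a fresh task by
$$\mathcal R_N(\Gamma)=\mathbb E\big[(f_{\rm TF}(\text{prompt};\Gamma)-f_*(x))^2\big].$$
The absolute error $\mathbb E|f_{\rm TF}-y|$ used by Nishikawa et al. is at most $\mathbb E|\zeta|+\sqrt{\mathcal R_N}$.

### 2.2 Multi-index Models

Let $z\sim\mathcal N(0,I_s)$ and $\mathbb E\sigma(z)^2<\infty$. The *index space* $V_\sigma\subseteq\mathbb R^s$ is the sum of the column spaces of $\mathbb E[\sigma(z)F_q(z)]$ over $q\ge1$. By its Hermite expansion, $\sigma$ depends only on $z_{V_\sigma}$.

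**Definition 2.** *The generative leap $\mathrm{gl}(\sigma)$ is the least $k\ge1$ such that, for every subspace $W\subsetneq V_\sigma$, some $1\le q\le k$ satisfies*
$$\mathbb E\big[H_q(z_{V_\sigma\cap W^\perp})\mid\sigma(z),z_W\big]\not\equiv0 .$$

For $s=1$ this is the generative exponent. It is always finite: if the orders $q\le Q$ already span $V_\sigma$, then $\mathrm{gl}(\sigma)\le Q$.

Damian et al. (2025) impose the condition only along a canonical chain of subspaces, which is equivalent. Given $W$, take the last member of their chain contained in $W$. The correlation that produces the next member involves a direction orthogonal to $W$.

**Lemma 3** (Chen and Meka, 2020; Damian et al., 2025). *Every polynomial has $\mathrm{gl}(\sigma)\le2$.*

## 3 Problem Setting

### 3.1 Task Setup

**Assumption 4.** *The following are fixed independently of $d$ and $r$:*

- *integers $s,k\ge1$;*
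- *a Borel probability measure $\mu$ on $L^2(\mathcal N(0,I_s))$, under which $\mathbb E_z\sigma(z)^2\le1$ and $\mathrm{gl}(\sigma)\le k$ almost surely;*
- *a noise law with $\mathbb E\zeta=0$ and $\mathbb Ee^{c|\zeta|}<\infty$ for some $c>0$.*

*Let $\mathcal S_r\subseteq\mathbb R^d$ be an unknown subspace of dimension $r$. A task is $f_*(x)=\sigma(B^\top x)$, where $\sigma\sim\mu$ and $B\in\mathbb R^{d\times s}$ has orthonormal columns in $\mathcal S_r$. The law of $B$ given $\sigma$ is arbitrary. Inputs are $\mathcal N(0,I_d)$, and the task, inputs and noises are independent.*

The setting of Nishikawa et al. is the case where $s=1$, $\mu$ is a point mass at a polynomial, $B$ is uniform, and the noise takes two values.

### 3.2 Student Model and Pretraining Algorithm

**Student Model.** We use residual attention sublayers and residual feed-forward sublayers with quadratic activation. A head with mask $J_i$ maps token $e_i$ to
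$$\frac{\operatorname{avg}_{j\in J_i}\exp(e_j^\top W^{KQ}e_i)\,W^Ve_j}{\varsigma+\operatorname{avg}_{j\in J_i}\exp(e_j^\top W^{KQ}e_i)}.$$
Ordinary softmax is the case $\varsigma=0$. Taking $\varsigma>0$ adds a null token, known as an attention sink (Xiao et al., 2024).

The trainable parameter is a symmetric $d\times d$ matrix $\Gamma$, shared by the embedding and the last layer. Before and after training it is an orthogonal projector, and $D=\operatorname{tr}\Gamma$ denotes its rank.

Every token, including the query, stores $u_i=\Gamma x_i$ and a feature vector $h_i$, initially zero. Hermite tensors of $u_i$ are taken in $\operatorname{range}\Gamma\cong\mathbb R^D$. The masks divide the context into blocks $I_1,\dots,I_{s+1}$ of size $n=\lfloor N/(s+1)\rfloor$. For $\ell=1,\dots,s$, module $\ell$ updates all tokens in two stages.

**(a) Extraction.** With $w_j=(y_j,h_j)$, set $h_i\leftarrow\alpha\hat Mu_i$, where
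$$\hat M=\operatorname*{avg}_{j,l\in I_\ell,\ j\ne l}e^{-\|w_j-w_l\|^2/2}\sum_{q=1}^kq\,F_q(u_j)F_q(u_l)^\top. \tag{3.1}$$

**(b) Filtering.** Let $\hat S=\operatorname{avg}_{j\in I_\ell}h_jh_j^\top$, recomputed at each step. A Newton–Schulz step is $h_i\leftarrow(3h_i-\hat Sh_i)/2$, and a cubing step is $h_i\leftarrow\hat Sh_i$. Apply $L_0$ Newton–Schulz steps. Then apply the pair (cubing, Newton–Schulz) $L$ times.

We call these the *ideal* updates. The actual modules are the softmax layers of Appendix A.2, which approximate them at temperature $\rho$. They have width $O(d)$ and at most $\max\{k,3\}$ heads. All our guarantees concern the actual network.

The last layer is one ordinary softmax head. With $h$ the feature of the query, it computes
$$g(\Gamma)=\frac{\sum_{j\in I_{s+1}}y_jK_\Gamma(h_j,h)}{\sum_{j\in I_{s+1}}K_\Gamma(h_j,h)},\qquad K_\Gamma(h',h)=e^{-\frac12(h-\nu\Gamma h')^\top(I-\nu^2\Gamma^2)^{-1}(h-\nu\Gamma h')}, \tag{3.2}$$
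where $0<\nu<1$. The prediction $f_{\rm TF}=\operatorname{clip}_Y(g)$ truncates $g$ to $[-Y,Y]$, which takes two ReLU units.

**Pretraining Algorithm.** Following Nishikawa et al., we take one gradient step on the squared loss. We backpropagate through the last layer only, clip each gradient, and project the result.

> **Algorithm 1.** Input: rank $r$, clipping level $\Lambda$, and any step size $\eta>0$.
>
> 1. Run the network with $\Gamma=I_d$ on the prompts $b=1,\dots,T$.
> 2. With the features held fixed, compute $G^b=-\nabla_\Gamma\frac12(g^b(\Gamma)-y^b)^2\big|_{\Gamma=I_d}$ in the space of symmetric matrices.
> 3. Set $\hat G=\operatorname{avg}_b\,G^b\min\{1,\Lambda/\|G^b\|_*\}$.
> 4. Output the projector $\Gamma^*$ onto the top $r$ eigenvectors of $I_d+\eta\hat G$.

## 4 Main Result: Inference-Time Feature Learning at the Generative-Leap Rate

### 4.1 Main Theorem

**Theorem 1.** *Fix $s,k,\mu$ and the noise law as in Assumption 4. Let $\kappa=\max\{1,k/2\}$ and $\varepsilon>0$. There are hyperparameters $\alpha,L_0,\nu,Y,\Lambda$ and a constant $C$, depending only on these data, such that the following holds for all $s\le r\le d$, every $\mathcal S_r$ and every conditional law of $B$. Suppose that*
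$$T\ge Cr,\qquad N_{\rm pt}\ge Cd^\kappa,\qquad N_{\rm test}\ge Cr^\kappa,$$
$$L\ge C+\log_2\log_2(2d),\qquad\rho\ge(d\max\{N_{\rm pt},N_{\rm test}\})^{CL}.$$
*Then $\mathcal R_{N_{\rm test}}(\Gamma^*)\le\varepsilon$ with probability at least $0.99$ over the pretraining data.*

### 4.2 Implications of the Main Theorem

**(i) Linear context for multi-index polynomials.** By Lemma 3, $\kappa=1$ for every law $\mu$ on polynomials. The next bound shows that neither $N_{\rm test}=O(r)$ nor $T=O(r)$ can be improved over this class.

**Proposition 5.** *Let $\sigma(z)=z$, let $\mathcal S_r$ be uniformly random, and let $B$ be uniform on its unit sphere. Every learner has expected risk at least $1/2$ if $N_{\rm test}\le r/2$. It has expected risk at least $1/4$ if $T\le r/2$ and $N_{\rm test}\le d/4$.*

**(ii) The low-degree exponent for harder links.** Fix a link of leap $k$, take $B$ uniform, and reveal $\mathcal S_r$. The pretraining data then say nothing further about the test task, and an $r$-dimensional multi-index problem remains. Damian et al. (2025, Theorem 1) show that polynomials of degree $O(\log^2r)$ cannot weakly detect its hardest leap from $O(r^{k/2-\gamma})$ samples, for any $\gamma>0$. Theorem 1 attains this exponent. For $k\ge3$ this is evidence of optimality among efficient methods, not an unconditional lower bound.

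**(iii) No error floor.** The theorem holds at every fixed $d$ and $r$, for arbitrarily small $\varepsilon$, and without test-time weight updates.

### 4.3 Comparison Against Prior Work

| Work | Targets | $T$ | $N_{\rm pt}$ | $N_{\rm test}$ |
|---|---|---|---|---|
| Nishikawa et al. | one single-index polynomial | $r^2d^{\mathrm{ie}+2}$ | $r^2d^{\mathrm{ie}+2}$ | $r^{3\mathrm{ge}/2}$ |
| Oh et al. (Mamba) | one single-index polynomial | $r^{3\mathrm{ge}}d^6$ | $r^{3\mathrm{ge}}d^8\vee T^2d^4$ | $r^{3\mathrm{ge}}$ |
| Kuwataka and Suzuki (test-time training) | varying single-index polynomials | $r^2d^{\mathrm{ie}+2}$ | $r^2d^{\mathrm{ie}+2}$ | $r^{\mathrm{ge}+2}$ |
| **Theorem 1** | varying multi-index polynomials | $r$ | $d$ | $r$ |
| **Theorem 1** | varying $L^2$ links of leap $\le k$ | $r$ | $d^\kappa$ | $r^\kappa$ |

*Table 4.1. Sufficient sample sizes at constant accuracy. Only the first three rows omit logarithmic factors.*

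Besides the deeper architecture, our result has two costs. The dependence of $C$ on $\varepsilon$ and $\mu$ is not explicit, whereas Kuwataka and Suzuki give a rate in $N_{\rm test}$. Our temperature is also large, although $\log\rho=O(\log d\log\log d)$ suffices.

## 5 Proof Overview

### 5.1 Gradient Descent on Attention Matrix

At initialization, the modules already recover the features of a prompt of length $Cd^\kappa$. The last layer then approximates the Ornstein–Uhlenbeck smoothing of the link. If $\Psi_q$ are the flattened Hermite coefficients of the link, the expected negative gradient is close to
$$B\Big(\sum_{q\ge1}q\nu^q(1-\nu^q)\Psi_q\Psi_q^\top\Big)B^\top .$$
This matrix is positive semidefinite and covers every relevant direction. Its size does not decay with $d$, so the information exponent plays no role. Pretraining thus reduces to a principal component problem with error $O(\sqrt{r/T})$.

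### 5.2 Feature Extraction by Softmax Attention

**Proposition 6** (informal). *If $N\gg D^\kappa$ and $\operatorname{range}\Gamma$ nearly contains the relevant directions, then $h_i\approx BP_{V_\sigma}B^\top x_i$.*

Mehler's formula states that, for $|t|<1$,
$$\mathcal M_t(u,u'):=\frac{\exp\Big(\frac{2t\langle u,u'\rangle-t^2\|u\|^2-t^2\|u'\|^2}{2(1-t^2)}\Big)}{(1-t^2)^{D/2}}=\sum_{q\ge0}t^q\langle H_q(u),H_q(u')\rangle. \tag{5.1}$$
The left side is an attention weight, and $k$ values of $t$ suffice to approximate (3.1).

The error in $\hat M$ is small in operator norm, but it acts on vectors of norm about $\sqrt D$. Filtering removes this factor by sending the small singular values to zero doubly exponentially fast. Each module finds at least one new direction until none remain.

### 5.3 Fitting the Link and Test Error Analysis

Once the features are recovered, (3.2) is a kernel smoother in at most $s$ dimensions. Its sample cost does not depend on $r$ or $d$.

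## 6 Conclusion and Future Direction

A softmax transformer with one pretrained matrix can learn Gaussian multi-index tasks in context at the generative-leap exponent. Natural next steps are to train the remaining weights, to make the dependence on $\varepsilon$ explicit, and to allow anisotropic inputs.

## References

- Blanchard, Bousquet, Zwald (2007). Statistical properties of kernel principal component analysis. *Machine Learning*.
- Chen, Meka (2020). Learning polynomials in few relevant dimensions. *COLT*.
- Damian, Lee, Bruna (2025). The generative leap. arXiv:2506.05500.
- Diakonikolas, Iakovidis, Kane, Zarifis (2025). Robust learning of multi-index models via iterative subspace approximation.
- Fu et al. (2023). Transformers learn to achieve second-order convergence rates for in-context linear regression. arXiv:2310.17086.
- Garg, Tsipras, Liang, Valiant (2022). What can transformers learn in-context? *NeurIPS*.
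- Giannou et al. (2024). How well can transformers emulate in-context Newton's method? arXiv:2403.03183.
- Gu, Xu, Zdeborová (2026). In-context learning of single-index targets. arXiv:2610.01712.
- Halko, Martinsson, Tropp (2011). Finding structure with randomness. *SIAM Review*.
- He et al. (2025). Learning spectral methods by transformers. arXiv:2501.01312.
- Kuwataka, Suzuki (2025). Test time training enhances in-context learning of nonlinear functions. arXiv:2509.25741.
- Ma, Wang, Samworth (2025). Optimal in-context adaptivity and distributional robustness of transformers. arXiv:2510.23254.
- Nishikawa, Song, Oko, Wu, Suzuki (2025). Nonlinear transformers can perform inference-time feature learning. *ICML*.
- Oh, Huang, Suzuki (2025). Mamba can learn low-dimensional targets in-context via test-time feature learning. arXiv:2510.12026.
- Oko, Song, Suzuki, Wu (2024). Pretrained transformer efficiently learns low-dimensional target functions in-context. arXiv:2411.02544.
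- Shen, Cloninger, Lai, Liao (2026). Transformers as adaptive kernel learners across tasks for in-context learning. arXiv:2610.24441.
- Tropp (2016). The expected norm of a sum of independent random matrices. *High Dimensional Probability VII*.
- von Oswald et al. (2023). Transformers learn in-context by gradient descent. *ICML*.
- Xiao et al. (2024). Efficient streaming language models with attention sinks. *ICLR*.

# A Preliminaries

## A.1 Standard Facts

Let $u$ be a standard Gaussian vector.

**(F1) Bessel's inequality.** For any complex random variable $\xi$, $\sum_q\|\mathbb E[\xi H_q(u)]\|_F^2\le\mathbb E|\xi|^2$.

**(F2) Projection.** If $B$ has orthonormal columns, then $(B^\top)^{\otimes q}H_q(u)=H_q(B^\top u)$ and $\mathbb E[H_q(u)\mid B^\top u]=B^{\otimes q}H_q(B^\top u)$.

**(F3) Chevet's inequality** (Halko et al., 2011, Proposition 10.1). If $\mathbf G$ is a standard Gaussian matrix with $D$ rows and $\Xi$ is fixed, then $\mathbb E\|\mathbf G\Xi\|\le\sqrt D\|\Xi\|+\|\Xi\|_F$.

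**(F4) Sums of positive matrices** (Tropp, 2016). There is an absolute constant $c$ such that independent positive semidefinite $p\times p$ matrices $X_j$ satisfy
$$\mathbb E\Big\|\sum_jX_j\Big\|\le2\Big\|\sum_j\mathbb EX_j\Big\|+c\log(2p)\,\mathbb E\max_j\|X_j\|.$$

## A.2 Estimator Constructed by the Transformer

A token stores $1,u_i,y_i,h_i,\|u_i\|^2,\|w_i\|^2$ and $O(d)$ scratch coordinates. The label slot of the query is zero. Since $4ab=(a+b)^2-(a-b)^2$, a feed-forward sublayer of width $O(d)$ computes squared norms, scalar–vector products and linear overwrites exactly. Up to terms that cancel in the softmax, the score in (3.2) is a bilinear form plus a sum of $d$ squares of linear forms in $h_j$. It is therefore realized exactly.

Every head in a module has $\varsigma=\rho^{k+1}$, and its values are multiplied by $\varsigma$. With scores $s_{ij}$ and values $v_j$, it returns
$$\frac{\operatorname{avg}_je^{s_{ij}}v_j}{1+\rho^{-k-1}\operatorname{avg}_je^{s_{ij}}}. \tag{A.1}$$

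**Filtering.** To approximate $\operatorname{avg}_j\langle a_j,b_i\rangle v_j$, take $\rho$ times the difference of two heads, with scores $\langle a_j,b_i\rangle/\rho$ and $0$. This implements both kinds of step in (b).

**Extraction.** We have $(u-\nabla_u)\otimes H_{q-1}(u)=\sqrt q\,H_q(u)$. Applying $(u-\nabla_u)(u'-\nabla_{u'})^\top$ to (5.1) therefore gives
$$\sum_{q\ge1}qt^{q-1}F_q(u)F_q(u')^\top=\mathcal M_t(u,u')\Big[\frac{(u-tu')(u'-tu)^\top}{(1-t^2)^2}+\frac{t}{1-t^2}I\Big].$$

Put $\mathcal T[\chi]=\sum_{p<k}\chi^{(p)}(0)/p!$ and $\pi_{jl}(t)=e^{-\|w_j-w_l\|^2/2}\mathcal M_t(u_j,u_l)$. Since $\pi_{jl}=\pi_{lj}$, we obtain $\hat M=\operatorname{avg}_j(v_ju_j^\top+c_jI)$, where
$$v_j=\operatorname*{avg}_{l\ne j}\mathcal T\Big[\frac{(1+t^2)\pi_{jl}}{(1-t^2)^2}\Big]u_l-\Big(\operatorname*{avg}_{l\ne j}\mathcal T\Big[\frac{2t\,\pi_{jl}}{(1-t^2)^2}\Big]\Big)u_j,\qquad c_j=\operatorname*{avg}_{l\ne j}\mathcal T\Big[\frac{t\,\pi_{jl}}{1-t^2}\Big].$$

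Let $t_a=a/\rho$ for $0\le a<k$, and let $\lambda_a=\prod_{b\ne a}(1-t_b)/(t_a-t_b)$. Then $|\lambda_a|\le\rho^{k-1}$, and $\sum_a\lambda_at_a^p=1$ for $0\le p<k$. By Taylor's theorem,
$$\Big|\sum_a\lambda_a\chi(t_a)-\mathcal T[\chi]\Big|\lesssim_k\rho^{-1}\sup_{[0,k/\rho]}|\chi^{(k)}|. \tag{A.2}$$

Each $\log\pi_{jl}(t_a)$ is bilinear in the two tokens, with the constant term $-\frac12\operatorname{tr}\Gamma\cdot\log(1-t_a^2)$. One sublayer with $k$ heads and mask $I_\ell\setminus\{j\}$ thus approximates the three averages above, and a feed-forward sublayer forms $v_j$. A second layer computes $\operatorname{avg}_j\langle u_j,u_i\rangle v_j$ and $\operatorname{avg}_jc_j$, and forms $\alpha\hat Mu_i$. This completes the definition of the network.

**Lemma 7.** *Let $\bar L=s(1+L_0+2L)$. Suppose $R\ge\max\{d,2\}$ bounds all $\|u_i\|$, all $|y_i|$, and the norms of the ideal features after every step. There is $c=c(k)$ such that, if $\rho\ge R^{c\bar L}$, the actual and ideal features differ by at most $R^{c\bar L}/\rho$.*

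*Proof.* Consider features of norm at most $R+1$. Each ideal step is $R^{O_k(1)}$-Lipschitz in the norm $\max_i\|h_i\|$. For $t\le k/\rho$, all attention scores are at most $1$, and the first $k$ derivatives of $\pi_{jl}$ are bounded by $R^{O_k(1)}$. Heads are combined with weights $O(\rho^k)$. By (A.1) and (A.2), each actual step is therefore within $R^{O_k(1)}/\rho$ of the ideal step applied to the same input. Induction over the $\bar L$ steps gives the claim, and shows that the error never exceeds $1$. ∎

# B In-Context Feature Extraction via Softmax Attention

Let $u\sim\mathcal N(0,I_D)$, and let $w$ be any random vector defined jointly with $u$. Write $M(u,w)$ for the expectation of (3.1) over independent copies of $(u,w)$. For a standard Gaussian $\omega$ we have $e^{-\|w-w'\|^2/2}=\mathbb E_\omega e^{\mathrm i\langle\omega,w-w'\rangle}$. Hence
$$M(u,w)=\mathbb E_\omega\sum_{q=1}^kq\,\Phi_q(\omega)\Phi_q(\omega)^*,\qquad\Phi_q(\omega)=\mathbb E\big[e^{\mathrm i\langle\omega,w\rangle}F_q(u)\big]. \tag{B.1}$$

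By (F1), $0\preceq M(u,w)\preceq kI$. For a second vector $\tilde w$, (F1) also gives $\sum_q\|\Phi_q-\tilde\Phi_q\|_F^2\le\mathbb E\langle\omega,w-\tilde w\rangle^2$ for each $\omega$. Cauchy–Schwarz then yields
$$\|M(u,w)-M(u,\tilde w)\|\le2k\,(\mathbb E\|w-\tilde w\|^2)^{1/2}. \tag{B.2}$$

## B.1 Concentration

The next lemma is a variant of the concentration theorem of Damian et al. (2025). We give a separate proof because our $w$ need not depend on $u$ through only a few directions.

**Lemma 8.** *For any joint law of $(u,w)$ as above, and $n\ge\max\{2,D^\kappa\}$,*
$$\mathbb E\|\hat M-M(u,w)\|\lesssim_k\sqrt{D/n}+D^{k/2}/n .$$

*Proof.* Fix $q\le k$ and a real function $\phi$ with $|\phi|\le1$. Let $m=\lfloor n/2\rfloor$. For a set $I$ of $m$ samples, put $\hat F_I=\operatorname{avg}_{j\in I}\phi(w_j)F_q(u_j)$ and $\bar F=\mathbb E\hat F_I$.

*Step 1.* We show that every fixed matrix $Q$ with $D^{q-1}$ columns and at most $D^k$ rows satisfies
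$$\mathbb E\|(\hat F_I-\bar F)Q^\top\|\lesssim_k(\sqrt D\|Q\|+\|Q\|_F)/\sqrt m. \tag{B.3}$$
By symmetrization and the contraction principle, the left side is at most $\frac2m\mathbb E\|\sum_j\epsilon_jF_q(u_j)Q^\top\|$, where the $\epsilon_j$ are independent signs.

We now use classical Gaussian decoupling. Write $u=q^{-1/2}\sum_{a=1}^qg^a$ with independent standard Gaussians $g^a$. For $\bar v=q^{-1/2}\sum_av_a$,
$$\mathbb E\Big[e^{\sum_a(\langle v_a,g^a\rangle-\|v_a\|^2/2)}\Bigm|u\Big]=e^{\langle\bar v,u\rangle-\|\bar v\|^2/2}.$$
Comparing multilinear terms gives $\mathbb E[g^1\otimes\dots\otimes g^q\mid u]=\sqrt{q!}\,q^{-q/2}H_q(u)$.

Let $\Xi$ have rows $\xi_j^\top$, where $\xi_j=Q(g_j^2\otimes\dots\otimes g_j^q)$. Absorb the signs into $g_j^1$. By Jensen's inequality and (F3), the left side of (B.3) is
$$\lesssim_k\frac1m\mathbb E\Big\|\sum_jg_j^1\xi_j^\top\Big\|\le\frac1m\big(\sqrt D\,\mathbb E\|\Xi\|+\sqrt m\|Q\|_F\big).$$
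It remains to bound $\mathbb E\|\Xi\|$.

- If $q=1$, then $\|\Xi\|=\sqrt m\|Q\|$.
- If $q=2$, then (F3) gives $\mathbb E\|\Xi\|\le\sqrt m\|Q\|+\|Q\|_F$, and $D\le3m$.
- If $q\ge3$, then $D\le(3m)^{2/3}$. Hypercontractivity gives $\mathbb E\|\xi_j\|^8\lesssim_k\|Q\|_F^8$, so $\mathbb E\max_j\|\xi_j\|^2\lesssim_km^{1/4}\|Q\|_F^2$. Since $\mathbb E\xi_j\xi_j^\top=QQ^\top$, (F4) gives
$$D\,\mathbb E\|\Xi\|^2\lesssim_kDm\|Q\|^2+D\log(2D)m^{1/4}\|Q\|_F^2\lesssim m\big(D\|Q\|^2+\|Q\|_F^2\big).$$

In each case (B.3) follows.

*Step 2.* The statistic $\hat M$ is the average, over disjoint $m$-sets $I,J$, of the same statistic restricted to $I\times J$. Its kernel is a mixture of sums of two products $\phi(w)\phi(w')$, with $\phi$ a cosine or a sine. By Jensen's inequality it suffices to bound the expected norm of
$$\hat F_I\hat F_J^\top-\bar F\bar F^\top=(\hat F_I-\bar F)\hat F_J^\top+\bar F(\hat F_J-\bar F)^\top .$$

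By (F1), $\|\bar F\|\le1$. Taking $Q$ to be the identity in (B.3) gives $\mathbb E\|\hat F_J\|\lesssim_k1+D^{(q-1)/2}/\sqrt m$. Now apply (B.3) with $Q=\bar F$, and conditionally on the samples in $J$ with $Q=\hat F_J$. Both matrices have $D$ rows, so $\|Q\|_F\le\sqrt D\|Q\|$. The resulting bound is $O_k(\sqrt{D/m}+D^{q/2}/m)$. ∎

## B.2 The Population Recursion

For $W\subseteq V_\sigma$, define the $s\times s$ matrix $M_\sigma(W)=M\big(z,(\sigma(z)+\zeta,P_Wz)\big)$.

Fix a threshold $\theta\in(0,1]$. Let $W_0=\{0\}$, and let $W_\ell$ be spanned by the eigenvectors of $M_\sigma(W_{\ell-1})$ with eigenvalue above $\theta$. By (F2) and (B.1), $W_\ell\subseteq V_\sigma$. Put $W_\sigma=W_s$. Call $\theta$ *regular* for $\sigma$ if it is not an eigenvalue of any of these $s$ matrices.

**Lemma 9.** *Suppose $\mathrm{gl}(\sigma)\le k$. Then all but finitely many $\theta$ are regular, and $W_\sigma=V_\sigma$ for all sufficiently small $\theta$.*

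*Proof.* Thresholding a given $s\times s$ matrix yields at most $s+1$ different subspaces. Only finitely many matrices therefore occur as $\theta$ varies, which proves the first claim.

By (B.1) and continuity, $v\in\ker M_\sigma(W)$ exactly when $v^\top\Phi_q(\omega)=0$ for all $\omega=(\omega_0,\xi)$ and all $q\le k$. The noise contributes a factor $\mathbb Ee^{\mathrm i\omega_0\zeta}$ to $\Phi_q$. This factor is analytic in $\omega_0$, so its zeros are isolated. The condition is thus equivalent to
$$\mathbb E\big[e^{\mathrm i\omega_0\sigma(z)+\mathrm i\langle\xi,P_Wz\rangle}\,v^\top F_q(z)\big]=0\quad\text{for all }\omega_0,\ \xi\text{ and }q\le k. \tag{B.4}$$

Taking $\omega_0=0$ and $q=1$ shows that $v\perp W$. Hence $\operatorname{range}M_\sigma(W)\supseteq W$.

Suppose equality holds for some $W\ne V_\sigma$. Then (B.4) holds for every $v\perp W$. By uniqueness of Fourier transforms, the conditional expectations in Definition 2 vanish for all $q\le k$, a contradiction.

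So the recursion with $\theta=0$ gains a dimension at each step until it reaches $V_\sigma$. Any $\theta$ below all the positive eigenvalues along that recursion gives the same subspaces. ∎

## B.3 The Filter

Let $p(x)=(3x-x^3)/2$ and $\psi(x)=p(x^3)$. Both are increasing bijections of $[0,1]$, and
$$\psi(x)-x=\tfrac x2(1-x^2)(x^6+x^4+x^2-2).$$
Let $x_*\approx0.9$ be the root of the last factor in $(0,1)$. The iterates of $\psi$ tend to $0$ on $[0,x_*)$ and to $1$ on $(x_*,1]$. Moreover,
$$\psi(x)\le14x^2,\qquad1-\psi(x)\le\tfrac32(1-x^3)^2\le14(1-x)^2. \tag{B.5}$$

The successive preimages of $x_*$ under $p$ decrease to zero, with consecutive ratios at least $2/3$. Given $\theta$, we can therefore choose $\alpha\in[\frac1{4k},\frac1{2k}]$ and $L_0$ with $p^{\circ L_0}(\alpha\theta)=x_*$. This is our choice of $\alpha$ and $L_0$.

**Lemma 10.** *Let $0\preceq M\preceq kI$ have rank at most $s$ and no eigenvalue within $\gamma\in(0,\theta)$ of $\theta$. Let $\Pi$ be its spectral projector above $\theta$, and let $\hat\Sigma=\operatorname{avg}_{j\in I_\ell}u_ju_j^\top$. There are $\delta_0,c,L_1$, depending only on $k,s,\theta,\gamma$, with the following property. If $\|\hat M-M\|\le\delta$ and $\|\hat\Sigma-I\|\le\delta$ for some $\delta\le\delta_0$, and if $L\ge L_1$, then the ideal module outputs $h_i=Au_i$ with*
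$$\|A-\Pi\|_F\le c\delta+c\sqrt D\,2^{-2^{L-L_1}}.$$
*After every step of the module, $\|h_i\|\le2\|u_i\|$.*

*Proof.* When $h_i=Au_i$, put $Z=A\hat\Sigma^{1/2}$, so that $\hat S=ZZ^\top$. The two kinds of step preserve the singular vectors of $Z$, and apply $p$ or $x\mapsto x^3$ to its singular values.

Initially $Z_0=\alpha\hat M\hat\Sigma^{1/2}$, so $\|Z_0-\alpha M\|\lesssim\delta$. By Weyl's inequality, for small $\delta_0$ the singular values of $Z_0$ lie in $[0,1]$. They stay there, which proves the last claim. Exactly $\operatorname{rank}\Pi$ of them exceed $\alpha(\theta+\gamma/2)$, and the others are below $\alpha(\theta-\gamma/2)$.

After $L_0$ steps the two groups lie on opposite sides of $x_*$, with a fixed margin. After a bounded number $L_1$ of applications of $\psi$, they are within $1/28$ of $1$ and of $0$, respectively. By (B.5), the final $Z$ satisfies
$$\|Z-Z_\infty\|_F\le\sqrt D\,2^{-2^{L-L_1}},\qquad Z_\infty=\sum_{i\le\operatorname{rank}\Pi}a_ib_i^\top,$$
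where $a_i,b_i$ are the leading singular vectors of $Z_0$.

The spectral projector of $\begin{pmatrix}0&Z_0\\Z_0^\top&0\end{pmatrix}$ above $\alpha\theta$ has off-diagonal block $Z_\infty/2$. With $\alpha M$ in place of $Z_0$, that block is $\Pi/2$. The Davis–Kahan theorem gives $\|Z_\infty-\Pi\|\lesssim\delta$. This difference has rank at most $2s$, so the same bound holds in Frobenius norm. Finally, $A-\Pi=(Z-\Pi)\hat\Sigma^{-1/2}+\Pi(\hat\Sigma^{-1/2}-I)$. ∎

## B.4 Recovery of the Features

**Proposition 6** (formal). *Fix $\sigma$ and a regular $\theta$. Consider any deterministic sequence of instances $(d,\Gamma,B,N,L,\rho)$, with $\Gamma$ a projector of rank $D$, such that for some $C\to\infty$,*
$$N\ge CD^\kappa,\quad L\ge C+\log_2\log_2(2d),\quad\rho\ge(dN)^{CL},\quad\Delta:=\|(I-\Gamma)BP_{V_\sigma}\|_F\to0 .$$
*There is a matrix $A$, determined by the first $s$ blocks, such that $\|A-BP_{W_\sigma}B^\top\|_F\to0$ in probability. With probability tending to one, the actual features of all tokens satisfy $\|h_i-Ax_i\|\le1/N$.*

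*Proof.* Restrict $\sigma$ and $B$ to $V_\sigma$. By (F2), this does not change the subspaces $W_\ell$. The matrix $\tilde B=\Gamma B(B^\top\Gamma B)^{-1/2}$ has orthonormal columns in $\operatorname{range}\Gamma$, and $\|\tilde B-B\|_F\le\sqrt2\Delta$.

Put $\tilde y=\sigma(\tilde B^\top u)+\zeta$. Both $B^\top x$ and $\tilde B^\top u=\tilde B^\top x$ are standard Gaussian. Approximating $\sigma$ in $L^2$ by a Lipschitz function therefore shows that $\mathbb E(y-\tilde y)^2\to0$.

The ideal features after module $\ell$ are $A_\ell u_i$, where $A_\ell$ is determined by the first $\ell$ blocks. Let $\Pi_\ell=\tilde BP_{W_\ell}\tilde B^\top$. We show by induction that $\|A_\ell-\Pi_\ell\|_F\to0$ in probability. For $\ell=0$ both matrices are zero.

Condition on the earlier blocks. The samples in $I_\ell$ are then independent copies of $(u,w)$, where $w=(y,A_{\ell-1}u)$. Let $\tilde w=(\tilde y,\Pi_{\ell-1}u)$. By (F2),
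$$M(u,\tilde w)=\tilde BM_\sigma(W_{\ell-1})\tilde B^\top .$$
The induction hypothesis gives
$$\mathbb E\|w-\tilde w\|^2=\mathbb E(y-\tilde y)^2+\|A_{\ell-1}-\Pi_{\ell-1}\|_F^2\to0\quad\text{in probability}.$$
By (B.2) and Lemma 8, $\|\hat M-M(u,\tilde w)\|\to0$ in probability. Also $\|\hat\Sigma-I\|\to0$ in probability, because $n/D\to\infty$.

Regularity of $\theta$ supplies a fixed gap $\gamma$. The condition on $L$ gives $\sqrt D\,2^{-2^{L-L_1}}\le\sqrt d\,(2d)^{-2^{C-L_1}}\to0$. Lemma 10 now completes the induction. Take $A=A_s\Gamma$.

By Chebyshev's inequality and a union bound, with probability tending to one all $2\|x_i\|$ and $|y_i|$ are at most $dN$. Lemma 7 with $R=dN$ gives the claim about the actual features. ∎

# C Optimizing the Attention Matrix

## C.1 The Last Layer

Fix an orthonormal basis of $W_\sigma$, and let the columns of $U$ be its image under $B$. Put $z=U^\top x$ and $\bar\sigma(z)=\mathbb E[f_*(x)\mid z]$. Let $\Psi_q=\mathbb E[\bar\sigma(z)H_q(z)]$, flattened when it is used as a matrix.

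For symmetric $R$ with $\|R\|<1$ and a standard Gaussian $\xi$, define
$$g_R(z)=\mathbb E_\xi\,\bar\sigma\big(Rz+(I-R^2)^{1/2}\xi\big)=\sum_{q\ge0}\langle R^{\otimes q}\Psi_q,H_q(z)\rangle. \tag{C.1}$$
The second equality follows by integrating the Hermite expansion term by term. This is allowed because $\mathcal N(Rz,I-R^2)$ has a square-integrable density with respect to the standard Gaussian. By (5.1) with $u=u'=z$, the norms $\|H_q(z)\|_F$ grow subexponentially in $q$. So the series may also be differentiated term by term in $R$.

**Lemma 11.** *Fix $\nu$. Under the conditions of Proposition 6, $g(\Gamma)-g_{\nu I}(z)\to0$ in probability. If $\Gamma=I_d$, then also*
$$\big\|\nabla_\Gamma g-\nu\,U\,\nabla_Rg_R(z)|_{R=\nu I}\,U^\top\big\|_*\to0\quad\text{in probability}.$$

*Proof.* All features lie in $\operatorname{range}\Gamma$. With $a=h-\nu h'$, the kernel is therefore $K=\exp\big(-\frac{\|a\|^2}{2(1-\nu^2)}\big)$. At $\Gamma=I_d$ its gradient is
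$$\nabla_\Gamma K=K\cdot\Big[\frac{\nu(ah'^\top+h'a^\top)}{2(1-\nu^2)}-\frac{\nu^2aa^\top}{(1-\nu^2)^2}\Big].$$
The functions $K$, $Ka$ and $Kaa^\top$ of $a$ are bounded and Lipschitz, the last in trace norm, with dimension-free constants.

The quantities $g$ and $\nabla_\Gamma g$ are formed from the four averages of $K$, $y_jK$, $\nabla K$ and $y_j\nabla K$. Replace $(h_j,h)$ by $(Uz_j,Uz)$. Each average changes, in absolute value or in trace norm, by at most
$$c_\nu\operatorname{avg}_j(1+|y_j|)(1+\|z_j\|)\big(\|h-Uz\|+\|h_j-Uz_j\|\big).$$
With probability tending to one, $\|h_j-Uz_j\|\le\|(A-UU^\top)x_j\|+1/N$ for all $j$, and likewise for the query. Substitute these bounds. The last block and the query are independent of $A$. By Hölder's inequality, the resulting expression has conditional mean $O(\|A-UU^\top\|_F+1/N)$. The changes thus tend to zero in probability.

After the replacement, the averages involve only the pairs $(z_j,y_j)$ and $z$, whose laws are fixed. Apply the law of large numbers conditionally on $z$. The limit of the denominator is positive. Tilting $z'\sim\mathcal N(0,I)$ by $e^{-\frac12(z-Rz')^\top(I-R^2)^{-1}(z-Rz')}$ gives $\mathcal N(Rz,I-R^2)$. The limiting ratio is therefore (C.1). Differentiating under the integral identifies the limiting gradient. ∎

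## C.2 One Gradient Step

From now on, suppose that $\theta$ is regular for $\mu$-almost every $\sigma$. Define the limiting negative gradient
$$G^\infty=\nu\,(y-g_{\nu I}(z))\,U\,\nabla_Rg_R(z)|_{R=\nu I}\,U^\top .$$

By (C.1), the derivative of $g_R$ at $\nu I$ in a direction $Q$ is $\sum_qq\nu^{q-1}\langle Q\Psi_q,F_q(z)\rangle$. Its $L^2$ norm is at most $\|Q\|\sup_qq\nu^{q-1}$. Hence $\|G^\infty\|_*$ is integrable, also after averaging over $\sigma\sim\mu$. Its law does not depend on $d$, $r$ or the law of $B$. It follows that
$$\tau(\Lambda):=\mathbb E(\|G^\infty\|_*-\Lambda)_+\to0\quad\text{as }\Lambda\to\infty .$$

Given the task, $\mathbb E[y-g_{\nu I}(z)\mid z]=\sum_q(1-\nu^q)\langle\Psi_q,H_q(z)\rangle$. Orthogonality of the Hermite tensors gives
$$\mathbb E[G^\infty\mid\sigma,B]=U\Big(\sum_{q\ge1}q\nu^q(1-\nu^q)\Psi_q\Psi_q^\top\Big)U^\top=:BG_\sigma B^\top. \tag{C.2}$$
Here $G_\sigma\succeq0$ depends only on $\sigma$. If $W_\sigma=V_\sigma$, then $G_\sigma$ has range $V_\sigma$, by the definition of $V_\sigma$. Put $\bar G=\mathbb E[BG_\sigma B^\top]$.

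**Proposition 12.** *Fix $\theta,\nu,\Lambda$. As $C\to\infty$, uniformly over the configurations allowed in Theorem 1,*
$$\mathbb E\langle I-\Gamma^*,\bar G\rangle\le\tau(\Lambda)+o(1).$$

*Proof.* Take any sequence of allowed configurations with $C\to\infty$. During pretraining $\Gamma=I_d$, so $\Delta=0$. Let $G$ be the negative gradient of one prompt. For almost every $\sigma$, Lemma 11 gives $\|G-G^\infty\|_*\to0$ in probability. This is uniform in $B$, since the lemma covers every sequence of matrices $B$.

Clipping is bounded by $\Lambda$ and is $2$-Lipschitz in trace norm. Dominated convergence gives
$$\|\mathbb E\hat G-\bar G\|_*\le\tau(\Lambda)+o(1).$$
Independence of the prompts gives $\mathbb E\|\hat G-\mathbb E\hat G\|_F\le\Lambda/\sqrt T$.

We finish with the standard gap-free argument for principal components (see Blanchard et al., 2007). Let $P=P_{\mathcal S_r}$. Then $P\bar G=\bar G$, and $\langle\Gamma^*,\hat G\rangle\ge\langle P,\hat G\rangle$ by the choice of $\Gamma^*$. Hence
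$$\langle I-\Gamma^*,\bar G\rangle\le\langle P-\Gamma^*,\bar G-\hat G\rangle\le\|\bar G-\mathbb E\hat G\|_*+\sqrt{2r}\,\|\hat G-\mathbb E\hat G\|_F .$$
The last term has mean at most $\Lambda\sqrt{2/C}$. ∎

# D Inference-Time Estimation Error Analysis

*Proof of Theorem 1.* By Markov's inequality, it suffices to prove $\mathbb E\,\mathcal R_{N_{\rm test}}(\Gamma^*)\le\varepsilon/100$.

*Choice of $\nu$ and $Y$.* Let $\sigma_\nu$ be $\sigma$ with its degree-$q$ Hermite component multiplied by $\nu^q$. Then
$$\|\operatorname{clip}_Y\sigma_\nu-\sigma\|_{L^2}\le\|\sigma_\nu-\sigma\|_{L^2}+\|\operatorname{clip}_Y\sigma-\sigma\|_{L^2}.$$
By dominated convergence we can choose $\nu<1$ and $Y$ such that $\mathbb E_\mu\|\operatorname{clip}_Y\sigma_\nu-\sigma\|_{L^2}^2\le\varepsilon/400$.

*Choice of $\theta$.* By Lemma 9 and Fubini's theorem, almost every $\theta$ is regular for $\mu$-almost every $\sigma$. Call $\sigma$ *good* if $W_\sigma=V_\sigma$. By Lemma 9 again, we can choose such a $\theta$ so small that $(Y+1)^2\mu(\text{not good})\le\varepsilon/400$. This fixes $\alpha$ and $L_0$.

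*Choice of $\Lambda$ and $C$.* Suppose that no pair $(\Lambda,C)$ works. For each integer $j$, take $\Lambda=j$. Take $C\ge j$ so large that the $o(1)$ term in Proposition 12 is at most $1/j$. Then pick an allowed configuration whose expected risk exceeds $\varepsilon/100$.

The test task is independent of $\Gamma^*$. Along this sequence, Proposition 12 therefore gives
$$\mathbb E\langle I-\Gamma^*,BG_\sigma B^\top\rangle\le\tau(j)+1/j\to0 .$$
The integrand is nonnegative and $\mu$ is fixed. After passing to a subsequence, its conditional expectation given $\sigma$ tends to zero for almost every $\sigma$.

If $\sigma$ is good, (C.2) gives $G_\sigma\succeq\lambda_\sigma P_{V_\sigma}$ for some $\lambda_\sigma>0$. So for almost every good $\sigma$, the mismatch $\Delta=\|(I-\Gamma^*)BP_{V_\sigma}\|_F$ tends to zero in conditional probability.

Apply Lemma 11 conditionally on $(\sigma,B,\Gamma^*)$, with $D=r$. The lemma covers every deterministic sequence with $\Delta\to0$, so it also applies when $\Delta\to0$ in probability. It gives
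$$f_{\rm TF}-\operatorname{clip}_Y\sigma_\nu(B^\top x)\to0$$
in conditional probability. Both terms are bounded by $Y$, so the convergence also holds in $L^2$.

For every $\sigma$, the conditional risk is at most $(Y+1)^2$. Dominated convergence now gives
$$\limsup_j\mathbb E\,\mathcal R_{N_{\rm test}}(\Gamma^*)\le\varepsilon/400+\varepsilon/400 .$$
This contradicts the choice of the configurations. ∎

# E Lower Bounds

*Proof of Proposition 5.* Write $B=\beta$ and $N=N_{\rm test}$. Giving the learner extra information cannot increase its optimal risk, so we reveal the noiseless labels.

For the first claim, also reveal $\mathcal S_r$. The labels depend only on the projection of $\beta$ onto the span of the vectors $P_{\mathcal S_r}x_i$, $i\le N$. Given all the data, the remaining component of $\beta$ is symmetrically distributed. The risk is therefore at least its mean squared norm, which is $1-N/r\ge1/2$.

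For the second claim, reveal instead the $T$ pretraining directions and $P_E\beta$, where $E$ is their span. Given these, $P_{E^\perp}\beta$ is rotationally invariant in $E^\perp$. Its mean squared norm is $1-T/r$. The same argument inside $E^\perp$ gives risk at least
$$\Big(1-\frac Tr\Big)\Big(1-\frac N{d-T}\Big)\ge\frac14 .\qquad∎$$
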